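# What Strategically Simple Mechanisms Can Virtually Implement with Transfers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mechanism is strategically simple, in the sense of Börgers and Li, if each agent can find an optimal strategy from her first-order belief. We characterize the allocation rules that finite strategically simple mechanisms can approximate arbitrarily well. We assume private values, quasi-linear utility, finitely many alternatives and valuations, and unrestricted payments. Each agent's belief domain may be any finite union of disjoint compact convex sets. For finite belief domains the condition is decidable, and for binary decisions it becomes a finite system of linear inequalities. For convex belief domains we also characterize the payments that can be approximated. The revelation principle fails, and strategic simplicity can lower revenue when agents cannot be excluded.

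## 1. Introduction

A designer may wish to spare agents from reasoning about each other's beliefs. She then needs to know which of her objectives remain within reach. Börgers and Li [6] call a mechanism *strategically simple* if an agent can determine an optimal strategy from two things: her belief about the others' utilities, and her certainty that they avoid weakly dominated strategies. They show that, when all risk attitudes and all beliefs are allowed, such mechanisms are local dictatorships. They leave aside a characterization of the resulting outcomes, and they propose quasi-linear environments and optimal design as topics for further work.

This paper characterizes the outcomes in finite quasi-linear environments with private values. Implementation is virtual, that is, up to an arbitrarily small error. The designer may use lotteries and arbitrary payments.

For dominant strategy and Bayesian mechanisms, the revelation principle reduces such a question to a list of inequalities. That route is closed here. An opponent's undominated strategies include best responses to beliefs that the designer does not anticipate. The mechanism must accommodate those beliefs without disturbing anyone else's incentives, and a direct mechanism may lack the strategies to do so.

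The answer is easiest to state when finitely many beliefs are anticipated. Suppose the designer prepares a Bayesian incentive compatible direct mechanism for *every* profile $\beta$ of first-order beliefs, anticipated or not, as if $\beta$ were public. Let $G_i$ be agent $i$'s ex post gain from a given lie when her belief is $\mu_i$. Bayesian incentive compatibility says that $\sup_{\beta_{-i}}\mathbb E_{\mu_i}[G_i]\le 0$. We show that an allocation rule is implementable if and only if it is part of such a family in which, for every anticipated $\mu_i$,

$$\mathbb E_{\mu_i}\Big[\sup_{\beta_{-i}}G_i\Big]\le 0 .$$

Theorem 1 gives the general version, which also covers the domain of all beliefs. Theorem 2 includes payments in the target when belief domains are convex.

Sufficiency is the difficult direction, because beliefs are not public. An agent may think that the others' beliefs are correlated with their valuations. Asking her about this creates new messages, about which the others hold beliefs in turn. We end this regress with a finite exchange of scored forecasts among the agents whose beliefs were not anticipated. Each of them regards her own posterior as a martingale. She therefore expects to learn almost nothing in a randomly chosen round, and the designer can treat that round's forecasts as public beliefs.

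We give two applications. For bilateral trade and public projects, with any number of agents and finitely many anticipated beliefs, the condition becomes a finite linear system. For revenue maximization with a known independent prior, we give a public good problem in which strategic simplicity is costly. The source of this cost disappears when agents can be excluded.

Our mechanisms use large payments. Proposition 2 shows that, in general, neither these nor the approximation can be avoided.

Sections 2 and 3 contain definitions and an example. Section 4 states the characterization, and Sections 5 and 6 apply it. Sections 7 and 8 discuss related work and open questions. Longer proofs are in the appendices.

## 2. Definitions

There are $n\ge2$ agents and a finite set $A$ of alternatives. Agent $i$'s valuation lies in a finite set $V_i\subset\mathbb R^A$. This set has at least two elements, no two of which differ by a constant. An *outcome* is a pair $(q,t)\in\Delta(A)\times\mathbb R^n$, and it gives agent $i$ the payoff

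$$u_i(q,t;v_i)=v_i\cdot q-t_i .$$

We identify a lottery over outcomes with its average. In proofs of general results we normalize valuations to lie in $[0,1]^A$. We write $|\cdot|$ for the Euclidean norm of a vector and for the cardinality of a set.

The set $M_i\subseteq\Delta(V_{-i})$ of *anticipated beliefs* is a union of finitely many disjoint, nonempty, compact, convex sets, called *cells*. Finite sets and the whole simplex are examples. For a cell $C$, let $\operatorname{supp}C$ be the set of profiles $v_{-i}$ that have positive probability under some belief in $C$. Put $V=\prod_iV_i$ and $M=\prod_iM_i$.

A *mechanism* consists of finite strategy sets $S_i$ and a map $g$ from strategy profiles to outcomes. Let $UD_i(v_i)$ be the set of strategies that are not weakly dominated for $v_i$ by a pure or mixed strategy. A belief about the opponents' strategies is *compatible* with $\mu_i$ if it arises from drawing $v_{-i}$ according to $\mu_i$ and then drawing, in any way, an element of $UD_{-i}(v_{-i})=\prod_{j\ne i}UD_j(v_j)$.

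**Definition 1.** A strategy $s_i\in UD_i(v_i)$ is a *robust best response* for $(v_i,\mu_i)$ if it is optimal against every belief compatible with $\mu_i$. Equivalently, for every $s_i'\in S_i$,

$$\sum_{v_{-i}}\mu_i(v_{-i})\max_{s_{-i}\in UD_{-i}(v_{-i})}\big[u_i(g(s_i',s_{-i});v_i)-u_i(g(s_i,s_{-i});v_i)\big]\le0. \tag{1}$$

A mechanism is *strategically simple* if, for every $i$, each $(v_i,\mu_i)\in V_i\times M_i$ has a robust best response.

This is the definition of [6]. We drop their conventions that exclude indifferences and redundant strategies.

An *allocation rule* is a map $x:V\times M\to\Delta(A)$. An *outcome function* specifies payments as well.

**Definition 2.** An allocation rule $x$ is *implementable* if for every $\varepsilon>0$ there is a strategically simple mechanism in which, at every $(v,\mu)\in V\times M$, every profile of robust best responses yields a lottery within $\varepsilon$ of $x(v,\mu)$. An outcome function is implementable if the same holds for lotteries and payments together.

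We use three standard facts.

**(F1)** For every mixed strategy, some mixture of undominated strategies is at least as good against every $s_{-i}$. Hence every belief has an undominated best response.

**(F2)** Every undominated strategy is a best response to some, possibly correlated, belief (Pearce [18]).

**(F3)** There are $\gamma_0>0$ and, for each agent, a *menu* of priced lotteries indexed by $V_i$, such that each valuation prefers its own item to any other by at least $\gamma_0$.

For (F3), let $\tilde w$ be $w$ minus its average over $A$. Let item $w$ choose $a$ with probability $(1+\tilde w(a))/|A|$, at price $|\tilde w|^2/(2|A|)$. Valuation $v$ loses $|\tilde v-\tilde w|^2/(2|A|)$ by taking item $w$.

## 3. An Example

Two agents decide whether to carry out a project. Each values it at 1, 2, 3 or 4, and the only anticipated belief is the uniform one. For $\lambda\in[0,1]$, the rule $x_\lambda$ carries out the project with probability $\lambda$ if the two values are equal, and with probability zero otherwise.

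Every report gives the same interim probability, so $x_\lambda$ is Bayesian incentive compatible without payments. If an agent has dominant strategies, however, the probability must be nondecreasing in her value. For $\lambda>0$ this rules out dominant strategy mechanisms. It also rules out the delegation mechanisms of [6], in which all agents but one have dominant strategies.

Section 5 shows that $x_\lambda$ is implementable if and only if $\lambda\le\frac12$. Here is the idea, ignoring approximation errors.

Agent 1's interim probability must be nondecreasing whichever undominated strategies agent 2 uses. Under $x_\lambda$ it is flat. So no undominated strategy of agent 2 with value $l$ may lower any increment of $x_\lambda(\cdot,l)$. Against value 2 of agent 1, every undominated strategy of value 2 therefore yields a probability of at least $\lambda$. Every undominated strategy of value 3 yields at most $1-\lambda$.

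Now suppose agent 2 is certain that agent 1 has value 2. His best responses must give a probability that is nondecreasing in his own value. Hence $\lambda\le1-\lambda$. The restriction comes from a belief that nobody is expected to hold.

## 4. Characterization

A *scenario* $\omega$ consists of:

- a possibly empty set $B$ of *outsiders*, containing only agents with $M_j\neq\Delta(V_{-j})$;
- a cell $C_i$ for each *insider* $i\notin B$;
- for each outsider $j$, a finitely supported belief $\beta_j$ on $V_{-j}\times C_{-B}$, where $C_{-B}=\prod_{i\notin B}C_i$.

A *plan* $f$ assigns an outcome $f^\omega(v,\mu_{-B})$ to every scenario $\omega$, every $v\in V$ and every $\mu_{-B}\in C_{-B}$, with uniformly bounded payments. The scenarios without outsiders define an outcome function. We say that $f$ *extends* this outcome function and its allocation rule.

A *context* $z$ for agent $i$ and cell $C$ is a scenario in which $i$ is an insider with cell $C$, together with the beliefs of the other insiders. We write $f(v,\mu_i,z)$ for the outcome, and put $U_i(v,\mu_i,z)=u_i(f(v,\mu_i,z);v_i)$.

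**Definition 3.** A plan is *admissible* if it satisfies the following three conditions.

**(A1)** For every scenario $\omega$, outsider $j$, and $v_j,w_j\in V_j$,
$$\mathbb E_{\beta_j}\big[u_j(f^\omega(w_j,v_{-j},\mu_{-B});v_j)-u_j(f^\omega(v,\mu_{-B});v_j)\big]\le0 .$$

**(A2)** For every agent $i$, cell $C$, $\mu_i\in C$, and $v_i,w_i\in V_i$,
$$\sum_{v_{-i}}\mu_i(v_{-i})\sup_z\big[u_i(f(w_i,v_{-i},\mu_i,z);v_i)-U_i(v,\mu_i,z)\big]\le0,$$
where $z$ ranges over the contexts for $i$ and $C$.

**(A3)** If $\mu_i$ and $\mu_i'$ lie in the same cell $C$ and $v_{-i}\in\operatorname{supp}C$, then $U_i(v,\mu_i,z)-U_i(v,\mu_i',z)$ does not depend on $z$.

Condition (A1) is Bayesian incentive compatibility when the scenario is public. It imposes no constraint on outsiders across scenarios. Condition (A2) makes an insider truthful however she thinks the context varies with the others' valuations. Condition (A3) corresponds to the additivity property behind the local dictatorship theorem of [6]. It is vacuous when $M$ is finite.

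**Theorem 1.** *An allocation rule is implementable if and only if it is continuous and some admissible plan extends it.*

**Theorem 2.** *Suppose every $M_i$ is convex. An outcome function is implementable if and only if it is continuous and is extended by an admissible plan that satisfies, for all $i$, all $v_i,w_i\in V_i$ and all $\mu_i,\mu_i'\in M_i$,*

$$\sum_{v_{-i}}\mu_i(v_{-i})\sup_z\big[u_i(f(w_i,v_{-i},\mu_i',z);v_i)-U_i(v,\mu_i,z)\big]\le0. \tag{2}$$

In the mechanisms we construct, a false report of one's valuation is never a best response. Agents therefore need only trust that the others avoid strictly dominated strategies.

For finite $M$, Theorem 1 takes the form described in the introduction.

**Corollary 1.** *Let $M$ be finite. An allocation rule $x$ is implementable if and only if there are direct mechanisms $f^\beta$ on $V$, one for each $\beta\in\prod_i\Delta(V_{-i})$, with uniformly bounded payments, such that:*

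1. *$f^\mu$ has allocation $x(\cdot,\mu)$ for every $\mu\in M$;*
2. *each $f^\beta$ is Bayesian incentive compatible when beliefs are $\beta$;*
3. *for all $i$, $\mu_i\in M_i$ and $v_i,w_i\in V_i$,*
$$\sum_{v_{-i}}\mu_i(v_{-i})\sup_{\beta_{-i}}\big[u_i(f^{\mu_i,\beta_{-i}}(w_i,v_{-i});v_i)-u_i(f^{\mu_i,\beta_{-i}}(v);v_i)\big]\le0 .$$

*The implementable rules form a compact, convex, semi-algebraic set. For rational data, implementability is decidable.*

*Proof.* Cells are points, so a scenario is a belief profile with some agents marked as outsiders. A family as above gives an admissible plan by ignoring the marks. An admissible plan gives such a family by marking the agents with $\beta_j\notin M_j$.

Closedness follows from Definition 2, and convexity from averaging families. Replace the finitely many suprema in condition 3 by variables that bound them. The condition then reads: there exist bounds such that, for every $\beta$, there is a direct mechanism satisfying finitely many polynomial inequalities. The last two assertions follow from the Tarski–Seidenberg theorem. ∎

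When all beliefs are anticipated there are no outsiders. Even on this domain, every Bayesian rule is available after dilution.

**Corollary 2.** *Let $M_i=\Delta(V_{-i})$ for all $i$. There is $\lambda>0$ with the following property. If $x^\circ:V\to\Delta(A)$ is Bayesian incentive compatible, with some payments, at a belief profile $\mu^\circ$, then some implementable rule equals $\lambda x^\circ+(1-\lambda)\bar q$ at $\mu^\circ$, where $\bar q$ is the uniform lottery.*

*Proof.* Let $\theta_i=\frac12\|\mu_i-\mu_i^\circ\|_1$. With probability $\lambda$, use $x^\circ$ and charge its interim payments. With probability $(1-\lambda)\theta_i/n$, use agent $i$'s item from (F3). Otherwise use $\bar q$.

Payoffs are additive in the agents' beliefs, so (A3) holds. The gain from a lie does not depend on $\mu_{-i}$. Its expectation is at most $2\lambda\theta_i-(1-\lambda)\theta_i\gamma_0/n$, so (A2) holds for small $\lambda$. ∎

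## 5. Bilateral Trade and Public Projects

Let $A=\{0,1\}$. We identify a valuation with the net value of alternative 1, and a lottery with the probability of that alternative. In bilateral trade, alternative 1 is trade and the seller's net value is minus her cost.

A *chain* is a sequence $v^0,\dots,v^m$ in $V$ in which step $l$ raises the value of one agent, $i(l)$, and leaves the other values unchanged.

**Proposition 1.** *Let $A=\{0,1\}$ and let $M$ be finite. An allocation rule $x$ is implementable if and only if there are functions $h_i:V\times M_i\to\mathbb R$ such that, for all $\mu\in M$:*

*(a) for each $i$, $x(v,\mu)-h_i(v,\mu_i)$ is nondecreasing in $v_i$;*

*(b) for each $i$, $\sum_{v_{-i}}\mu_i(v_{-i})h_i(v,\mu_i)$ is nondecreasing in $v_i$;*

*(c) for every chain, and every set $B$ of agents each of whom moves at most once in it,*
$$\sum_{l:\ i(l)\notin B}\big[h_{i(l)}(v^l,\mu_{i(l)})-h_{i(l)}(v^{l-1},\mu_{i(l)})\big]\le1 .$$

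A designer with a prior on $V\times M$ and an objective that is linear in $x$ therefore solves a finite linear program.

Suppose each $M_i$ is a singleton. Then every rule with nondecreasing interim probabilities whose values lie in an interval of length $1/n$ is implementable. Indeed, take $h_i=x$. Unless $B$ contains all agents, in which case (c) is trivial, the moves of agents in $B$ cut the chain into at most $n$ pieces. The sum over each piece telescopes to at most $1/n$.

In particular, the rule $x_\lambda$ of Section 3 is implementable for $\lambda\le\frac12$. Conversely, (a) and (b) force $h_1$ to have the same increments in $v_1$ as $x_\lambda$. The chain $(1,2),(2,2),(2,3),(3,3)$ with $B=\{2\}$ then gives $2\lambda\le1$.

The same example shows why our mechanisms are approximate and use large payments.

**Proposition 2.** *In the example of Section 3, fix $0<\lambda\le\frac12$. There is $c>0$ such that the following holds for all small $\varepsilon>0$. If some selection of robust best responses in a mechanism yields probabilities within $\varepsilon$ of $x_\lambda$, then the mechanism has a payment of absolute value at least $c\log(1/\varepsilon)$. Hence no mechanism implements $x_\lambda$ exactly.*

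**Remark.** The 2018 version of [6] observes that a revelation principle holds on finite domains. It fails in the present setting. With $h_i=x_\lambda$, the plan constructed in Appendix C has zero payments when there are no outsiders. The proof of Theorem 2 then gives mechanisms with unique robust best responses whose outcomes approach $x_\lambda$ with zero payments. The associated direct mechanisms have vanishing payments. By Proposition 2, truth-telling eventually fails to be a robust best response in them.

## 6. Revenue

Say that the designer *can exclude agents* if for every $a\in A$ and every set $B$ of agents there is an alternative $a^B$ with two properties. It is worth zero to all valuations of agents in $B$, and it is worth the same as $a$ to all valuations of the other agents.

**Corollary 3.** *If the designer can exclude agents, scenarios with outsiders may be ignored in Theorems 1 and 2.*

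*Proof.* In such a scenario, assign fixed anticipated beliefs to the outsiders. Take the resulting outcome, replace each $a$ by $a^B$, and charge the outsiders nothing. Then (A1) is trivial, and each insider's payoffs are those of a context without outsiders. ∎

For singleton belief sets, the only condition that remains is Bayesian incentive compatibility. Without exclusion, the outsiders' constraints can lower the designer's payoff.

**Proposition 3.** *There are a number $\kappa>0$ and an environment with two agents and independent, uniformly distributed valuations for which the following holds. Let the prior be the only anticipated belief. Take any strategically simple mechanism, and any selection of robust best responses that gives every valuation a nonnegative expected payoff. Its expected revenue is at least $\kappa$ below that of the best Bayesian incentive compatible, interim individually rational mechanism.*

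The bound also applies to mechanisms that are strategically simple on a larger belief domain, when they are evaluated at the prior.

## 7. Related Literature

The closest work is Börgers and Li [6]; see Li [14] for a survey. Claim A.1 below adapts the first two claims in their proof of the local dictatorship theorem. Their reduction of bilateral trade to take-it-or-leave-it offers assumes all risk attitudes, all beliefs, budget balance and vetoes, so it does not conflict with Section 5. Crémer and Riordan [10] and Chen and Li [8] construct particular quasi-linear mechanisms in which only first-order beliefs matter.

Abreu and Matsushima [2] obtain virtual implementation by iterated dominance, with a number of rounds that grows as the error shrinks. We take from them the use of a rare random dictatorship to make truthful reports strictly optimal. Artemov, Kunimoto and Serrano [3] and Ollár and Penta [17] study implementation under belief restrictions that are commonly believed. Whitmeyer [21] uses payments to make truth-telling the unique equilibrium of a strictly incentive compatible mechanism with independent private values. Jackson, Palfrey and Srivastava [13] and Sjöström [19] need only two rounds of elimination, but assume complete information.

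Bergemann and Morris [4] compare incentive compatibility on small and large type spaces. The idea that large payments can elicit beliefs is familiar from Crémer and McLean [9] and Bergemann, Morris and Takahashi [5]. In those two papers the finite type space is given in advance. Here the relevant beliefs concern the strategies of the mechanism being built. Our forecasting stage combines Brier's score [7] with the exchange of posteriors of Geanakoplos and Polemarchakis [11]. The martingale estimate follows Aaronson's analysis of approximate agreement [1].

Manelli and Vincent [15] and Gershkov et al. [12] prove that Bayesian and dominant strategy mechanisms are payoff equivalent with independent, one-dimensional types and linear utility. Gershkov et al., Yao [22] and Whitmeyer [20] show limits of this equivalence. Proposition 3 shows that strategic simplicity does not restore it in general.

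## 8. Discussion

We impose no budget or participation constraints on arbitrary strategy profiles. On convex belief domains, Theorem 2 lets the designer impose them on the target, but she must still underwrite large bets off the anticipated path. On nonconvex domains our construction also uses large payments on that path, and we do not characterize which payments are attainable there.

The forecasting stage works because its stakes outweigh any gain from manipulating the scenario. With bounded payments, or none, that argument is unavailable. It also remains open whether a similar characterization holds when agents may use beliefs up to a fixed order greater than one.

## Appendix A. Proof of Theorem 1

### Necessity

Fix a strategically simple mechanism.

**Claim A.1.** *One can select robust best responses $\sigma_i(v_i,\mu_i)$ with the following property. If $\mu_i,\mu_i'$ lie in one cell $C$ and $v_{-i}\in\operatorname{supp}C$, then the payoff difference for $v_i$ between $\sigma_i(v_i,\mu_i)$ and $\sigma_i(v_i,\mu_i')$ is constant on $UD_{-i}(v_{-i})$. If $M$ is finite, every selection has this property.*

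*Proof.* The last sentence is trivial. Fix $i$, $v_i$ and $C$, and let $C^\circ$ be the relative interior of $C$. By (1), the set $Z(s_i)$ of beliefs in $C$ at which $s_i$ is a robust best response is closed. Let $\Sigma$ be the set of strategies for which $Z(s_i)$ meets $C^\circ$. The sets $Z(s_i)$ with $s_i\in\Sigma$ cover $C^\circ$, hence $C$. So we can select from $\Sigma$.

Call two strategies equivalent if their payoff difference is constant on $UD_{-i}(v_{-i})$ for each $v_{-i}\in\operatorname{supp}C$. Suppose both are robust best responses at some $\mu_i\in C^\circ$. Adding the two inequalities (1) shows that the expected range of their payoff difference is zero. Since $\mu_i$ has support $\operatorname{supp}C$, they are equivalent.

The equivalence classes in $\Sigma$ thus split the connected set $C^\circ$ into finitely many disjoint, nonempty, relatively closed sets. There is therefore only one class. ∎

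**Claim A.2.** *The outcome function generated by $\sigma$ is extended by an admissible plan. If every $M_i$ is convex, this plan satisfies (2).*

*Proof.* Fix a scenario $\omega$, and let insiders play according to $\sigma$. Consider the finite game whose players are the pairs $(j,v_j)$ with $j\in B$. Player $(j,v_j)$ chooses from $UD_j(v_j)$ and receives her expected payoff under $\beta_j$. Take a mixed equilibrium, and let $f^\omega$ be the resulting outcome.

By (F1), each equilibrium strategy is optimal in all of $S_j$. This gives (A1). In a given context, the opponents of insider $i$ play a mixture over $UD_{-i}(v_{-i})$ that does not depend on $(v_i,\mu_i)$. Hence (1) gives (A2) and (2), and Claim A.1 gives (A3). Payments are bounded because the mechanism is finite. ∎

**Claim A.3.** *The set of allocation rules that are extended by admissible plans is closed under pointwise limits.*

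*Proof.* We first replace the payments of an admissible plan by payments whose bound depends only on the environment. Each agent's payments enter only her own conditions.

Replace an outsider's payment by its expectation under $\beta_j$, which is a function of her own report. Subtract a constant so that it vanishes at one report. This preserves (A1), and (A1) bounds the new payment by 1 in absolute value.

Next fix an insider $i$ and a cell $C$. Fix a valuation $v_i^0$, a context $z^0$ without outsiders, and a belief $\mu^*$ in the relative interior of $C$. For $v_{-i}\notin\operatorname{supp}C$, set her payment to zero. For the other profiles, define

$$\begin{aligned}
d(v,z)&=U_i(v,\mu_i,z)-U_i(v,\mu_i,z^0),\\
r(v,z)&=d(v,z)-d(v_i^0,v_{-i},z),\\
\bar U(v_i,\mu_i)&=\mathbb E_{\mu_i}U_i(v,\mu_i,z^0).
\end{aligned}$$

By (A3), $d$ and $r$ do not depend on $\mu_i$. Choose payments so that her truthful payoff becomes

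$$r(v,z)+\bar U(v_i,\mu_i)-\bar U(v_i^0,\mu_i).$$

Then (A3) still holds. The gain from each lie changes by a term that is independent of $z$ and has mean zero under $\mu_i$, so (A2) still holds too.

Evaluating (A2) at $z^0$ gives $|\bar U(w_i,\mu_i)-\bar U(v_i,\mu_i)|\le1$. The new gain from reporting $w_i$ is therefore within 2 of $r(w_i,v_{-i},z)-r(v,z)$. Since $r(\cdot,z^0)=0$, each supremum in (A2) is at least $-2$. At the belief $\mu^*$, each is consequently at most $2/\mu^*(v_{-i})$. As $r(v_i^0,v_{-i},z)=0$, we obtain

$$|r(v,z)|\le2+2/\mu^*(v_{-i}). \tag{3}$$

The modified plans thus lie in a fixed product of compact sets. Conditions (A1)–(A3) are closed in the product topology. For (A2), note that it is equivalent to one linear inequality for each assignment of contexts to the profiles $v_{-i}$. By Tychonoff's theorem, the modified plans of a convergent sequence of rules have a cluster point. It is admissible and extends the limit. ∎

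If $x$ is implementable, Claims A.2 and A.3 show that an admissible plan extends it.

For continuity, take a mechanism with error $\varepsilon$. There are finitely many sets $Z(s_i)$, and they are closed. So every robust best response at a belief close enough to $\mu_i$ is also one at $\mu_i$. Hence $x(v,\mu')$ is within $2\varepsilon$ of $x(v,\mu)$ for all $\mu'$ near $\mu$.

### Sufficiency

Let $x$ be continuous, and let $f$ be an admissible plan that extends it. Let $H$ bound the absolute payoff of every valuation from every outcome of $f$.

An *$\eta$-net* of a set is a finite subset that comes within distance $\eta$ of each of its points. We write $e_\xi$ for the point mass on $\xi$. For probability vectors $p$ and $m$, we have $|p-e_\xi|^2\le2$ and

$$\mathbb E_{\xi\sim m}|p-e_\xi|^2=|p-m|^2+1-|m|^2. \tag{4}$$

Choose the following parameters in order.

1. Take $\rho\in(0,1)$. Put $\gamma=\rho\gamma_0/n$ and $L=2H\sqrt{|V|}$.
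2. Take $\delta>0$ with $2L\delta<\gamma$, smaller than the distance between any two cells of the same agent.
3. Let $D_i$ be the union of a $\delta/2$-net of each cell of $M_i$ and a $\delta$-net of $\{b\in\Delta(V_{-i}):\operatorname{dist}(b,M_i)\ge\delta\}$. Every belief is within $3\delta/2$ of $D_i$.
4. Put $L'=L\sqrt{\prod_i|D_i|}$. Take an integer $N$ and $\eta>0$ with $L'(N^{-1/2}+2\eta)<\gamma$.
5. Take $K_N,\dots,K_1$ successively so that $K_k\eta^2\ge2H+2\sum_{l>k}K_l$.

The mechanism is the normal form of the following finite game.

*Reports.* Each agent $i$ privately reports $w_i\in V_i$ and $b_i\in D_i$. She is an insider if $b_i\in M_i$, and an outsider otherwise. The designer announces only the set $B$ of outsiders and the cell $C_i$ of each insider. Insiders make no further moves.

*Forecasts.* Let $\xi_j=(w_{-j},b_{-B})$. It lies in the finite set $\Xi_j=V_{-j}\times\prod_{i\notin B}(D_i\cap C_i)$. In each round $k=1,\dots,N$, the outsiders simultaneously and publicly announce forecasts $p_j^k$ from fixed $\eta$-nets of $\Delta(\Xi_j)$. The set $B$, the cells, and the forecasts of round $k$ form a scenario $\omega_k$.

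*Outcome.* With probability $1-\rho$, a round $k$ is drawn uniformly and the outcome is $f^{\omega_k}(w,b_{-B})$. With probability $\rho$, an agent $i$ is drawn uniformly, and item $w_i$ of her menu (F3) is carried out and charged to her.

*Charges.* In addition, each outsider $j$ pays $\sum_kK_k|p_j^k-e_{\xi_j}|^2$. Every agent $i$ pays the *entry charge* $K_0|b_i-e_{w_{-i}}|^2$.

Let $R$ bound the range of each agent's payoff, excluding the entry charge. Choose $K_0$ with $K_0\delta^2>2R$.

For the next three claims, fix an agent $i$, a valuation $v_i$, an *arbitrary* belief about the opponents' strategies, and a best response with reports $(w_i,b_i)$. Let $\beta$ be the distribution of $w_{-i}$ under this belief.

**Claim A.4.** *We have $|b_i-\beta|\le2\delta$. If $\beta$ lies in a cell, then $b_i$ lies in that cell.*

*Proof.* Some report is within $3\delta/2$ of $\beta$. If $\beta$ lies in a cell, some report in that cell is within $\delta/2$, and all reports outside it are at distance at least $\delta$. By (4), violating either assertion raises the expected entry charge by at least $\frac34K_0\delta^2>R$. ∎

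**Claim A.5.** *If $b_i\in M_i$, then $w_i=v_i$.*

*Proof.* Suppose $w_i\ne v_i$, and compare with the report $(v_i,b_i)$. Given the opponents' strategies, the context of each round depends on $i$'s strategy only through her cell. Her charges are the same under both reports.

The vector of suprema in (A2) at the belief $b_i$ has norm at most $L$, and its mean under $b_i$ is nonpositive. So the expected gain from lying in the plan is at most $L|\beta-b_i|\le2L\delta<\gamma$. The lie costs at least $\gamma$ in the menu, a contradiction. ∎

**Claim A.6.** *If $b_i\notin M_i$, then $w_i=v_i$.*

*Proof.* For $k=1,\dots,N+1$, let $\mathcal F_k$ be the public record before round $k$. Let $m_k$ be the conditional distribution of $\xi_i$ given $\mathcal F_k$, under the fixed belief and best response. The set $\Xi_i$ is determined by $\mathcal F_1$, and $(m_k)$ is a martingale of probability vectors. Its increments are orthogonal, so

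$$\sum_{k=1}^N\mathbb E|m_{k+1}-m_k|^2\le1. \tag{5}$$

Suppose $i$ changes only her rule for round $k$, and announces a net point closest to $m_k$. The record before round $k$ is unaffected. So are her earlier charges, her entry charge and the menu outcomes. By (4), her expected charge in round $k$ falls by at least $K_k(\mathbb E|p_i^k-m_k|^2-\eta^2)$. Later forecasts may react, but the rest of her payoff falls by at most $2H+2\sum_{l>k}K_l\le K_k\eta^2$. Optimality therefore implies

$$\mathbb E|p_i^k-m_k|^2\le2\eta^2. \tag{6}$$

Now suppose $w_i\neq v_i$. Replace $w_i$ by $v_i$, keeping the rest of the strategy. Valuation reports are never disclosed, so the public record and $i$'s charges are unchanged.

Let $G_k(\xi)$ be her gain from reporting $w_i$ instead of $v_i$ in $f^{\omega_k}$ when $\xi_i=\xi$. The vector $G_k$ is determined by $\mathcal F_{k+1}$ and has norm at most $L'$. By (A1), $p_i^k\cdot G_k\le0$. Hence

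$$\mathbb E\,G_k(\xi_i)=\mathbb E[m_{k+1}\cdot G_k]\le L'\big(\mathbb E|m_{k+1}-m_k|+\mathbb E|m_k-p_i^k|\big).$$

By (5), (6) and the Cauchy–Schwarz inequality, the average over $k$ is at most $L'(N^{-1/2}+2\eta)<\gamma$. The lie costs at least $\gamma$ in the menu, a contradiction. ∎

**Completing the proof.** By Claims A.5 and A.6 and (F2), every undominated strategy reports the true valuation.

Fix $v_i$ and a belief $\mu_i$ in a cell $C$. Under every compatible belief, $w_{-i}$ has distribution $\mu_i$. By Claims A.4 and A.5, every best response is then a report $(v_i,b_i)$ with $b_i\in D_i\cap C$ and $|b_i-\mu_i|\le2\delta$.

By (A3), the expected payoff difference between any two truthful reports with beliefs in $D_i\cap C$ depends only on $\mu_i$. The set of best responses is therefore the same for all compatible beliefs. By (F1) it contains an undominated strategy, so the mechanism is strategically simple.

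Robust best responses yield $x(v,b)$ with probability $1-\rho$, where each $b_i$ is within $2\delta$ of $\mu_i$. Since $x$ is uniformly continuous, the error is below $\varepsilon$ once $\rho$ and then $\delta$ are small enough. ∎

## Appendix B. Proof of Theorem 2

**Necessity.** Continuity follows as before, so the target is bounded. Apply Claim A.2 to a sequence of mechanisms with vanishing error. We bound the payments of the resulting plans without changing the scenarios that have no outsiders. In those scenarios payments are already uniformly bounded.

Treat outsiders as in Claim A.3. For an insider in a context $z$ with outsiders, set the payment to zero if $v_{-i}\notin\operatorname{supp}M_i$. Otherwise add $d(v_i^0,v_{-i},z)$ to it. This amount does not depend on her reports, so (2) and (A3) are preserved. Her truthful payoff becomes $r(v,z)+U_i(v,\mu_i,z^0)$, which is uniformly bounded by (3). A cluster point of these plans has the required properties.

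**Sufficiency.** Use the mechanism of Appendix A with a different entry charge. Let $\bar b$ be the point of $M_i$ nearest to $b$. An agent who reports $b$ pays $\rho|b-e_{w_{-i}}|^2$ and receives

$$K_0\big[\,|b-\bar b|^2+2(b-\bar b)\cdot(e_{w_{-i}}-b)\big]. \tag{7}$$

The amount (7) is zero for insiders. Let $R$ bound the range of payoffs excluding (7), and take $K_0\delta^2>R$. Consider a best response, with $\beta$ defined as before.

- If $\beta\in M_i$, then $(b-\bar b)\cdot(\beta-\bar b)\le0$ by convexity. The expectation of (7) is then at most $-K_0\delta^2$ for every outsider report. So the agent is an insider.
- If $\operatorname{dist}(\beta,M_i)\ge4\delta$, some $b\in D_i$ has $|b-\beta|\le\delta$ and $|b-\bar b|\ge3\delta$. For this report the expectation of (7) is at least $3K_0\delta^2$. So the agent is an outsider.

Suppose the best response $(w_i,b_i)$ makes her an insider. Then some $b^*\in D_i\cap M_i$ is within $5\delta$ of $\beta$. Compare with the report $(v_i,b^*)$, using (2) at the belief $b^*$ and (4). This gives

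$$\gamma\,\mathbf 1\{w_i\ne v_i\}+\rho|b_i-\beta|^2\le5L\delta+25\delta^2 .$$

For small $\delta$ we conclude that $w_i=v_i$, and that $b_i$ is as close to $\beta$ as we wish. The proof of Claim A.6 is unchanged, and strategic simplicity follows as before.

At robust best responses, lotteries and payments are within $O(\rho)$ of the target at $(v,b)$. Uniform continuity completes the proof. If $M_i$ is a singleton, $(v_i,\mu_i)$ is the only robust best response. ∎

## Appendix C. Proof of Proposition 1

**Necessity.** Let $y$ denote the probability of alternative 1 in an admissible plan. Define $h_i$ by its increments between consecutive values $v_i<v_i'$:

$$h_i(v_i',v_{-i},\mu_i)-h_i(v,\mu_i)=\inf_z\big[y(v_i',v_{-i},\mu_i,z)-y(v,\mu_i,z)\big].$$

Then $y-h_i$ is nondecreasing in $v_i$ in every context, which gives (a).

In any context, the gains from the two lies between $v_i$ and $v_i'$ add up to $-(v_i'-v_i)$ times the increment of $y$. Adding the two inequalities (A2) therefore gives (b).

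For (c), make the agents in $B$ outsiders. Let each outsider who moves be certain of the values that the others have at her step. By (A1), $y$ does not fall at such a step. At an insider's step, the increment of $y$ is at least that of $h_i$. The total increase of $y$ along the chain is at most 1.

**Sufficiency.** For each scenario we find $y\in[0,1]^V$ such that:

- $y-h_i(\cdot,\mu_i)$ is nondecreasing in $v_i$ for each insider $i$;
- $Y_j(v_j)=\mathbb E_{\beta_j}y(v_j,v_{-j})$ is nondecreasing for each outsider $j$.

Without outsiders, take $y=x(\cdot,\mu)$. In another scenario, suppose no such $y$ exists. By separation, some nonnegative combination of the inequalities fails on the whole cube. That is, there are weights $\varphi(v,v')\ge0$ on steps that raise one insider's value, and weights $\alpha_j(k,l)\ge0$ on pairs $k<l$ in $V_j$, such that

$$\max_{y\in[0,1]^V}\Big\{\sum\varphi(v,v')[y(v')-y(v)]+\sum\alpha_j(k,l)[Y_j(l)-Y_j(k)]\Big\}<\sum\varphi(v,v')\,\Delta h(v,v'). \tag{8}$$

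Here $\Delta h$ is the increment of $h_i(\cdot,\mu_i)$ for the insider who moves.

Choose each $\alpha_j$ with the least total weight among those that give the same linear form in $Y_j$. Then $\alpha_j(k,l)$ and $\alpha_j(l,m)$ are never both positive, since weight could be moved from both to $(k,m)$.

Define a flow on $V$. Put $\varphi$ on the insiders' steps, and put $\alpha_j(k,l)\beta_j(v_{-j})$ on the step from $(k,v_{-j})$ to $(l,v_{-j})$. The left side of (8) is the sum of the positive net inflows. The flow is acyclic, so it decomposes into weighted chains from points with net outflow to points with net inflow. Their total weight equals the left side of (8). Hence on some chain the insiders' increments $\Delta h$ sum to more than 1.

Once an outsider has moved to a value $l$, no step of hers with positive flow starts from $l$. So each outsider moves at most once on this chain, contradicting (c).

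It remains to specify payments. For a nondecreasing real function $q$ on values $v^1<\dots<v^K$, the payments

$$P_q(v^k)=\sum_{l=2}^kv^l\,[q(v^l)-q(v^{l-1})]$$

make $w=v$ a maximizer of $vq(w)-P_q(w)$. Charge an outsider $P_{Y_j}$. Charge an insider the sum of two such payments: the one for $(y-h_i)(\cdot,v_{-i})$, and the one for the function in (b).

Then (A1) holds. An insider's gain from a lie is at most her gain from the allocation $h_i$ with the second payment. This bound does not depend on the context and has nonpositive mean, so (A2) holds. Payments are bounded and (A3) is vacuous. Theorem 1 applies. ∎

## Appendix D. Proof of Proposition 2

Let $\sigma$ be the selection. For a mixed strategy $s$ of agent 2, let $y_k(s)$ be the probability of the project against $\sigma_1(k)$, and let $Y(s)$ be its average over $k$. Let $W_l(s)$ be the expected payoff of value $l$ against $\sigma_1$, and let $U(l)=\max_sW_l(s)$. This maximum is attained by $\sigma_2(l)$. Since $W_{l'}(s)=W_l(s)+(l'-l)Y(s)$,

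$$|U(l')-U(l)-(l'-l)\lambda/4|\le3\varepsilon. \tag{9}$$

Adding agent 1's inequalities (1) between the values $k$ and $k+1$ gives

$$\sum_l\min_{s\in UD_2(l)}[y_{k+1}(s)-y_k(s)]\ge0 .$$

The $l$-th minimum exceeds $x_\lambda(k+1,l)-x_\lambda(k,l)$ by at most $2\varepsilon$, and these differences sum to zero. So it falls short of that difference by at most $6\varepsilon$.

Let $l\in\{2,3\}$, let $s$ be a mixture over $UD_2(l)$, and let $r=U(l)-W_l(s)$ be its regret. Since $y_1(s)\ge0=x_\lambda(1,l)$, we get $y_k(s)\ge x_\lambda(k,l)-18\varepsilon$ for all $k$. From $W_4(s)\le U(4)$ and (9), we get $Y(s)\le\lambda/4+r+3\varepsilon$. Hence, for an absolute constant $c_1$,

$$|y_k(s)-x_\lambda(k,l)|\le c_1(r+\varepsilon)\quad\text{for all }k. \tag{10}$$

Let $l_m=2$ for even $m$ and $l_m=3$ for odd $m$. Put $s^0=\sigma_2(2)$. By (F1), choose a mixture $s^{m+1}$ over $UD_2(l_{m+1})$ that is everywhere at least as good as $s^m$ for value $l_{m+1}$.

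Let $r_m$ be the regret of $s^m$ for value $l_m$. Then $r_0=0$, and (9) and (10) give $r_{m+1}+\varepsilon\le c_2(r_m+\varepsilon)$ for an absolute constant $c_2>1$. So the error in (10) stays below $\lambda/4$ for a number of steps proportional to $\log(1/\varepsilon)$.

Let $\pi_m$ be the payoff of value $l_m$ from $s^m$ against $\sigma_1(2)$. Then

$$\pi_{m+1}\ge\pi_m+(l_{m+1}-l_m)\,y_2(s^m).$$

During those steps the last term is at least $3\lambda/4$ for even $m$, and at least $-\lambda/4$ for odd $m$. Thus $\pi_m$ rises by at least $\lambda/2$ every two steps. But $|\pi_m|$ is at most 4 plus the largest absolute payment. The bound follows. ∎

## Appendix E. Proof of Proposition 3

Each agent has four equally likely types. The alternatives are a status quo worth zero and the pairs $a\in\{1,2,3,4\}^2$. Call a pair *active* if $a_1=a_2$ or if one coordinate is 4. Type $k$ of agent $i$ values a pair at

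$$v^k(a)=\theta_k\mathbf 1\{a\text{ is active}\}-s|k-a_i|,\qquad\theta=\big(\tfrac14,\tfrac13,\tfrac12,1\big),\quad s=\tfrac1{300}.$$

*The Bayesian optimum.* Use participation of type 1 and the adjacent downward incentive constraints, as in Myerson [16]. They bound revenue by the expected sum of the virtual valuations

$$\phi^k=v^k-(4-k)(v^{k+1}-v^k)\quad(k\le3),\qquad\phi^4=v^4 .$$

For $k\le3$ the terms in $\theta$ cancel. What remains is $\phi^k(a)=-s|k-a_i|\pm s(4-k)$, with the plus sign if $a_i\le k$. Each $\phi^k$, including $\phi^4$, is thus maximized exactly at the pairs with $a_i=k$. The rule $x^*(k,l)=(k,l)$ is therefore the unique maximizer of the bound, with value $\frac12+3s$.

Under $x^*$, the interim probability of an active pair is $\frac12$ for reports 1, 2 and 3, and 1 for report 4. Charge the four reports

$$\tfrac18,\qquad\tfrac18+s,\qquad\tfrac18+2s,\qquad\tfrac58+3s .$$

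Each type is then indifferent among its own report and all lower ones, and loses from higher ones. Truthful payoffs are nonnegative, and revenue is $\frac12+3s$.

*No admissible plan extends $x^\*$.* Suppose one does. Let $y(k,l,z)$ be the probability of an active pair in a context $z$ for agent 1.

At every alternative, $v^{k+1}-v^k$ is within $s$ of $(\theta_{k+1}-\theta_k)\mathbf 1\{\text{active}\}$. Also $\theta_{k+1}-\theta_k\ge\frac1{12}$. For $k\in\{1,2\}$, adding the two inequalities (A2) between $k$ and $k+1$ therefore gives

$$\sum_l\inf_z\,[y(k+1,l,z)-y(k,l,z)]\ge-96s .$$

Each infimum is at most the corresponding increment under $x^*$, and those increments sum to zero. So each infimum falls short of that increment by at most $96s$. Taking $(k,l)=(1,2)$ and $(k,l)=(2,3)$, we find that in every context

$$y(2,2,z)\ge1-96s,\qquad y(2,3,z)\le96s .$$

Now let agent 2 be an outsider who is certain that agent 1 has type 2. Adding (A1) between his types 2 and 3 gives $y(2,3,z)\ge y(2,2,z)-12s$. Hence $204s\ge1$, which is false.

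*Conclusion.* Robust best responses form a Bayesian equilibrium, so the virtual valuation bound applies to them. If the proposition failed, the allocation rules of some sequence of strategically simple mechanisms would converge to $x^*$. By Claims A.1–A.3, an admissible plan would then extend $x^*$, a contradiction. ∎
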